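# Infinite horizon optimal control of explosive parabolic equations: bounded optimal states for convex reactions and one-sided tracking in dimensions up to three

Claude

*Autonomous unpublished manuscript*

**Abstract**

Infinite horizon control problems are analyzed for the Neumann heat equation with a convex, nondecreasing reaction term $F$ that can cause blow-up. The origin is assumed to be linearly stable and $\liminf_{s\to\infty}FF''/(F')^2>0$. There is no upper bound on the growth of $F$, so supercritical powers and exponentials are included. The controls are localized and constrained, the data are bounded and regular in time, and the quadratic cost charges the excess of the state over a target. In dimensions $n\le3$, the existence of one control with a bounded, square integrable state implies that there is a unique optimal control. Its state is bounded, it is characterized by the optimality system, and it is also optimal among all singular solutions. The value function is $C^1$ on its whole domain. Two-sided tracking is covered if the damping is uniform and a sufficiently large $L^1$ penalty on the nonlinear part of $F$ is added. The existence theorem fails in high dimensions.

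## 1 Introduction

The subject of this paper is the problem

$$\text{(P)}\qquad \min_{u\in\mathcal U_{ad}} J(u)=\frac12\int_0^\infty\!\!\int_\Omega (y_u-y_d)_+^2\,dx\,dt+\frac\nu2\int_0^\infty\!\!\int_\omega (u-u_d)^2\,dx\,dt,$$

with $\nu>0$, $s_+=\max\{s,0\}$, and

$$\mathcal U_{ad}=\{u\in L^2(Q_\omega): u(t)\in K_{ad}\text{ for a.a. }t>0\},\qquad Q_\omega=\omega\times(0,\infty).$$

The state $y_u$ is determined by

$$\begin{cases}\partial_ty-\Delta y+ay=F(y)+g+u\chi_\omega&\text{in }Q=\Omega\times(0,\infty),\\ \partial_ny=0\text{ on }\partial\Omega\times(0,\infty),\quad y(0)=y_0&\text{in }\Omega.\end{cases}\tag{1.1}$$

Except in Section 5, $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain with $1\le n\le3$. The set $\omega\subset\Omega$ is measurable and has positive measure. The coefficient $a\in L^\infty(\Omega)$ is nonnegative and not identically zero. We write $A$ for the Neumann realization of $-\Delta+a$ and $\lambda_1>0$ for its first eigenvalue. Two types of constraints are admitted:

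$$K_{ad}=\{v\in L^2(\omega):\|v\|_{L^2(\omega)}\le\gamma\},\quad 0<\gamma<\infty,\tag{1.2}$$

$$K_{ad}\subset L^2(\omega)\text{ is closed, convex, bounded in }L^\infty(\omega),\text{ and }0\in K_{ad}.\tag{1.3}$$

The second type contains the box constraints $\alpha\le v\le\beta$ with $\alpha\le0\le\beta$. On $F\in C^2(\mathbb R)$ we impose

$$F(0)=0,\qquad F'\ge0,\qquad F''\ge0,\qquad F'(0)<\lambda_1,\tag{1.4}$$

$$\exists\sigma\in(0,1),\ \exists s_0>0\text{ such that }F(s)F''(s)\ge\sigma F'(s)^2>0\quad\forall s\ge s_0.\tag{1.5}$$

The functions $y_0,g,y_d,u_d$ are essentially bounded, and

$$g\in H^3(0,\infty;L^2(\Omega)),\quad y_d\in H^1(0,\infty;L^2(\Omega)),\quad u_d\in H^1(0,\infty;L^2(\omega)).\tag{1.6}$$

Solutions of (1.1) may blow up. A control $u\in\mathcal U_{ad}$ is called *feasible* if $y_u$ exists for all times and belongs to $Y=L^2(Q)\cap L^\infty(Q)$. The minimum in (P) is sought among the feasible controls.

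**Remark 1.1.** Conditions (1.4)–(1.5) hold for $s_+^p$ with any $p>2$, for $\exp(s_+^3)-1$, and for $\delta(e^s-1)$ with $0<\delta<\lambda_1$. For constant $a$, the last example is the solid fuel ignition model with heat loss, written around its stable equilibrium. In that model $J$ measures overheating. If the elements of $K_{ad}$ are nonnegative and $y_0,g\ge0\ge y_d$, then $y_u\ge y_d$ and $J$ is the usual tracking functional.

Our starting point is the work of Casas and Kunisch [4]. For reactions that are dissipative at infinity, they prove that every state of finite cost belongs to $L^\infty(Q)$, and they build the optimality theory on this estimate. The recent papers [3, 5] also exclude blow-up by assumption. For explosive reactions of fast growth no such estimate can be expected. Indeed, for the Dirichlet problem in a three-dimensional ball with $e^y$ or $y^p$, $p\ge5$, increasing limits of bounded global solutions can be unbounded [15, 19].

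Control of explosive equations goes back to Lions [17], who put a high power of the state into the cost in order to dominate the nonlinearity. For the ignition model, Ito and Kunisch [12] use an $H^1$ cost. In the stationary case, Casas, Kavian, and Puel [6] obtain the optimality system under an additional regularity hypothesis on the optimal pair. Amann and Quittner [1] prove regularity of optimal pairs by a priori estimates, which require power growth below the Sobolev exponent.

Theorem 3.1 shows that for (P) neither a growth restriction nor a stronger cost is needed. *Under the assumptions above, if one feasible control exists, then (P) has a unique solution. Its state is bounded, and no unbounded solution of (1.1) does as well.* To our knowledge, this is the first result of this kind for supercritical or exponential distributed reactions in three dimensions. Boundedness is deduced from optimality, and the dimension matters: the statement is false for large $n$.

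The proof uses the optimality system twice. A bound for the adjoint state yields $F(y)F'(y)\in L^1$. Invariance of the infinite horizon under time shifts yields $F''(y)|\partial_ty|^2\in L^1$. For $n\le3$ these two integrals control $\sup y$, however fast $F$ grows. Both bounds hold only while the adjoint state stays away from zero. A second estimate excludes blow-up at the time, finite or infinite, at which it vanishes.

Several ingredients are known. Convexity of control problems with convex monotone dynamics appears in [21]. The fact that $F(y)$ is a subsolution of the linearized equation is due to Friedman and McLeod [10]. Our bound for $F(y)F'(y)$ is a parabolic relative of Nedev's estimate [18] for stable elliptic solutions. In that theory, conditions on $FF''/(F')^2$ go back to [9], and regularity also depends on the dimension [7].

The one-sided cost is a real restriction of the method. We do not settle two-sided tracking of arbitrary targets without an additional term in the cost, nor the Dirichlet problem.

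Section 2 treats feasible controls and optimality conditions, and Section 3 contains the main theorem. The value function and two-sided tracking are considered in Section 4, and the counterexample in Section 5. The two $L^\infty$ estimates are proved in the Appendix.

## 2 Feasible controls and first order optimality conditions

We write $Q_T=\Omega\times(0,T)$, $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $X=L^2(Q)\cap L^\infty(0,\infty;L^2(\Omega))$. As usual, $W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*)$. Elements of $W(0,\infty)$ tend to zero in $L^2(\Omega)$ as $t\to\infty$.

Let $S(t)=e^{-tA}$ and $(S*h)(t)=\int_0^tS(t-s)h(s)\,ds$. The operators $S(t)$ are positive contractions in every $L^p(\Omega)$. For $0<t\le1$ their kernels satisfy

$$c^{-1}t^{-n/2}e^{-c|x-x'|^2/t}\le k_t(x,x')\le c\,t^{-n/2}e^{-|x-x'|^2/(ct)}.$$

For $a=0$ see [2, 11]. The potential changes the kernel by a factor between $e^{-\|a\|_\infty t}$ and $1$. Consequently, there is $N\ge2$ such that, for $w\ge0$,

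$$\|S(t)w\|_r\le C\big(1+t^{-\frac32(\frac1p-\frac1r)}\big)e^{-\lambda_1t}\|w\|_p\quad\text{for }t>0,\ 1\le p\le r\le\infty,\tag{2.1}$$

$$S(t)w\ge c_I\|w\|_1\quad\text{for }t\text{ in a compact set }I\subset(0,\infty),\text{ with }c_I>0,\tag{2.2}$$

$$S(t)w\le CS(Nt)w\quad\text{for }0<t\le1/N.\tag{2.3}$$

For $b<\lambda_1$, it follows from (2.1) that convolution with $e^{bt}S(t)$ is bounded in $L^2(Q)$. It is also bounded

$$\text{from each of }L^\infty(0,\infty;L^2(\Omega)),\ L^8(0,\infty;L^2(\Omega)),\ L^4(Q)\text{ into }L^\infty(Q).\tag{2.4}$$

For data $(h,\xi)\in X\times L^\infty(\Omega)$, the equation

$$\partial_ty+Ay=F(y)+h,\qquad y(0)=\xi\tag{2.5}$$

has a unique local solution in $W(0,T)\cap L^\infty(Q_T)$, which can be continued as long as it stays bounded. The local existence time and the bound depend only on the norms of the data. We call $y$ a *generalized solution* if $y,F(y)\in L^1(Q_T)$ for all $T<\infty$ and $y=S(\cdot)\xi+S*(F(y)+h)$. Such a solution may be unbounded.

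For $u\in\mathcal U_{ad}$, let $\underline y_u$ solve (1.1) with $F(y)$ replaced by $F'(0)y$. By convexity and (2.4), there are constants independent of $u$ such that

$$y_u\ge\underline y_u,\quad(\partial_t+A)(y_u-\underline y_u)\ge0,\quad|\underline y_u|\le C_0,\quad\|\underline y_u\|_{L^2(Q)}\le C(1+\|u\|_{L^2(Q_\omega)}).\tag{2.6}$$

**Theorem 2.1.** *The set of data $(h,\xi)$ for which (2.5) has a solution $y\in Y$ is open in $X\times L^\infty(\Omega)$, and $y\in Y$ is a $C^1$ function of the data. For such a solution, the evolution operator $U(t,s)$ of $\partial_t+A-F'(y)$ satisfies, for some $b<\lambda_1$,*

$$S(t-s)w\le U(t,s)w\le Ce^{b(t-s)}S(t-s)w\qquad\forall w\ge0.\tag{2.7}$$

*Proof.* Since $F(y)+h\in X\subset L^8(0,\infty;L^2(\Omega))$, we have $y\in W(0,\infty)$ and

$$\|y(t)\|_\infty\le C\|y(t-1)\|_2+C\|F(y)+h\|_{L^8(t-1,t;L^2(\Omega))}\to0\quad\text{as }t\to\infty.$$

Fix $b\in(F'(0),\lambda_1)$. The function $F'(y)$ is bounded, nonnegative, and at most $b$ for large $t$. This gives (2.7).

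The map $(y,h,\xi)\mapsto y-S(\cdot)\xi-S*(F(y)+h)$ is $C^1$ from $Y\times X\times L^\infty(\Omega)$ to $Y$. Its derivative in $y$ has the inverse $r\mapsto r+\int_0^tU(t,s)F'(y(s))r(s)\,ds$, which is bounded in $Y$ by (2.4) and (2.7). The implicit function theorem now applies, as in [4, Theorem 2.2]. □

Along with (P) we use a penalization in the spirit of [17]. For $0\le\varepsilon\le1$ put

$$\Phi_\varepsilon(y)=\int_Q\Big[\frac12(y-y_d)_+^2+\varepsilon F(y)_+^4\Big]dx\,dt,\qquad J_\varepsilon(u)=\Phi_\varepsilon(y_u)+\frac\nu2\|u-u_d\|^2_{L^2(Q_\omega)}.$$

Problem $(\mathrm P_\varepsilon)$ is the minimization of $J_\varepsilon$ over the feasible controls, so that $(\mathrm P_0)$ is (P). The adjoint state of a solution $y\in Y$ of (2.5) is defined by

$$-\partial_t\varphi+A\varphi=F'(y)\varphi+\ell,\quad\lim_{t\to\infty}\|\varphi(t)\|_2=0,\qquad\ell=(y-y_d)_++4\varepsilon F(y)_+^3F'(y).\tag{2.8}$$

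Here $0\le\ell\in Y$. By (2.7), the unique solution is $\varphi(t)=\int_t^\infty U(s,t)^*\ell(s)\,ds$, and $0\le\varphi\in W(0,\infty)\cap L^\infty(Q)$.

**Lemma 2.2.** *Let $y\in Y$ solve (2.5), and let $\varphi$ be its adjoint state. Every generalized solution $\tilde y$ with data $(\tilde h,\tilde\xi)\in X\times L^\infty(\Omega)$ satisfies*

$$\Phi_\varepsilon(\tilde y)\ge\Phi_\varepsilon(y)+\int_Q\varphi(\tilde h-h)\,dx\,dt+\int_\Omega\varphi(0)(\tilde\xi-\xi)\,dx.$$

*If the data coincide, then $\tilde y\ge y$.*

*Proof.* Let $w\in Y$ solve $\partial_tw+Aw=F'(y)w+\tilde h-h$ with $w(0)=\tilde\xi-\xi$. By convexity, $d=y+w-\tilde y$ satisfies $d\le S*(F'(y)d)$. Hence $\|d_+(t)\|_1\le C\int_0^t\|d_+\|_1\,ds$, and so $\tilde y\ge y+w$. The integrand of $\Phi_\varepsilon$ is convex and nondecreasing. Therefore $\Phi_\varepsilon(\tilde y)\ge\Phi_\varepsilon(y)+\int_Q\ell w$, and it remains to test (2.8) with $w$. □

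**Theorem 2.3.** *A feasible control $u$ with adjoint state $\varphi$ solves $(\mathrm P_\varepsilon)$ if and only if*

$$u(t)=\operatorname{Proj}_{K_{ad}}\Big(u_d(t)-\frac1\nu\varphi(t)|_\omega\Big)\quad\text{for a.a. }t>0.\tag{2.9}$$

*In this case, for all $v\in\mathcal U_{ad}$, $r\in X$, $\xi\in L^\infty(\Omega)$, and every generalized solution $\tilde y$ with data $(g+v\chi_\omega+r,\,y_0+\xi)$,*

$$\Phi_\varepsilon(\tilde y)+\frac\nu2\|v-u_d\|^2_{L^2(Q_\omega)}\ge J_\varepsilon(u)+\frac\nu2\|v-u\|^2_{L^2(Q_\omega)}+\int_Q\varphi r+\int_\Omega\varphi(0)\xi.\tag{2.10}$$

*Proof.* Formula (2.9) is equivalent to

$$\int_{Q_\omega}(\varphi+\nu(u-u_d))(v-u)\,dx\,dt\ge0\qquad\forall v\in\mathcal U_{ad}.$$

By Theorem 2.1, $u+\rho(v-u)$ is feasible for small $\rho>0$, and the integral is the derivative of its cost at $\rho=0$. This proves necessity. The same inequality and Lemma 2.2 give (2.10), which implies sufficiency. □

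## 3 Existence of an optimal control with bounded state

Feasibility is an open condition, so a minimizing sequence might converge to a control whose state blows up. The main theorem excludes this.

**Theorem 3.1.** *Let $n\le3$ and let the assumptions of Section 1 hold. Suppose that there is a feasible control $u_0$. Then (P) has a unique solution $\bar u$. Its state $\bar y$ and adjoint state $\bar\varphi$ belong to $W(0,\infty)\cap L^\infty(Q)$, and $\bar u\in L^\infty(Q_\omega)$. The triple is characterized by (1.1), (2.8) with $\varepsilon=0$, and (2.9).*

*Moreover, for every $u\in\mathcal U_{ad}$ and every generalized solution $y$ of (1.1),*

$$\frac12\|(y-y_d)_+\|_{L^2(Q)}^2+\frac\nu2\|u-u_d\|^2_{L^2(Q_\omega)}\ge J(\bar u)+\frac\nu2\|u-\bar u\|_{L^2(Q_\omega)}^2,\tag{3.1}$$

*and the left-hand side equals $J(\bar u)$ only if $(u,y)=(\bar u,\bar y)$.*

*Proof.* There are six steps. All constants are independent of $\varepsilon\in(0,1]$.

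*Step I – The penalized problems.* Fix $\varepsilon$ and take a minimizing sequence for $(\mathrm P_\varepsilon)$. By (2.6), the controls and states are bounded in $L^2$. The functions $F(y)_+$ are bounded in $L^4(Q)$, so (2.4) and (2.6) bound the states in $L^\infty(Q)$, and hence in $W(0,\infty)$. Compactness of $W(0,T)\subset L^2(Q_T)$ allows us to pass to the limit in the equation. We obtain a solution $u_\varepsilon$ of $(\mathrm P_\varepsilon)$, with associated $y_\varepsilon,\varphi_\varepsilon,\ell_\varepsilon,U_\varepsilon$.

Since $J_\varepsilon(u_\varepsilon)\le J_1(u_0)$, along a sequence $\varepsilon\to0$ we have

$$u_\varepsilon\rightharpoonup\bar u\in\mathcal U_{ad}\ \text{ in }L^2(Q_\omega),\qquad y_\varepsilon\rightharpoonup y^*\ge-C_0\ \text{ in }L^2(Q).$$

There is also a constant $H\ge0$ with

$$h_\varepsilon:=g+u_\varepsilon\chi_\omega\le H.\tag{3.2}$$

This is clear under (1.3). Under (1.2) it follows from (2.9) and $\varphi_\varepsilon\ge0$, because the projection multiplies its argument by a number in $(0,1]$.

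*Step II – Bounds for the adjoint states.* By Theorem 2.1, the solutions with data $(g+u_0\chi_\omega+r,\,y_0+\xi)$ stay in a bounded subset of $Y$ when $(r,\xi)$ is small. Taking $v=u_0$ in (2.10) and using homogeneity, we get

$$\int_Q\varphi_\varepsilon r+\int_\Omega\varphi_\varepsilon(0)\xi\le C(\|r\|_X+\|\xi\|_\infty)\qquad\forall(r,\xi)\in X\times L^\infty(\Omega).\tag{3.3}$$

Let $z_\varepsilon(t)=U_\varepsilon(t,0)1\ge e^{-\|a\|_\infty t}$. Testing (2.8) with $z_\varepsilon$ and using (3.3) gives

$$\int_\Omega\varphi_\varepsilon(T)z_\varepsilon(T)+\int_{Q_T}\ell_\varepsilon z_\varepsilon=\int_\Omega\varphi_\varepsilon(0)\le C\qquad\forall T<\infty.\tag{3.4}$$

Choose $t_0>0$ such that the states of all controls in $\mathcal U_{ad}$ are uniformly bounded on $Q_{5t_0}$. Then $F'(y_\varepsilon)$ and $\ell_\varepsilon$ are uniformly bounded there. By (3.3), $\int_{4t_0}^{5t_0}\|\varphi_\varepsilon\|_2\,dt\le C$. Thus $\|\varphi_\varepsilon(t_\varepsilon)\|_2\le C$ for some $t_\varepsilon\in(4t_0,5t_0)$. The $L^2$ regularity of the forward and backward equations yields

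$$\|\partial_ty_\varepsilon\|_{L^2(\Omega\times(t_0,3t_0))}+\|\partial_t\varphi_\varepsilon\|_{L^2(\Omega\times(t_0,3t_0))}\le C.\tag{3.5}$$

*Step III – Time shifts.* We claim that

$$\int_{2t_0}^\infty\!\int_\Omega F''(y_\varepsilon)|\partial_ty_\varepsilon|^2\varphi_\varepsilon\,dx\,dt\le C.\tag{3.6}$$

The index $\varepsilon$ is omitted in this step. For $0<\tau<t_0$ let $w^\tau=w(\cdot+\tau)$ and $Dw=w^\tau-w$. Put

$$R(r,s)=F(r)-F(s)-F'(s)(r-s)\ge0.$$

Expanding both sides shows that

$$D(F'(y)\varphi)\,Dy-D(F(y))\,D\varphi=\varphi R(y^\tau,y)+\varphi^\tau R(y,y^\tau).$$

The equations for $Dy$ and $D\varphi$ therefore give

$$\frac d{dt}\int_\Omega Dy\,D\varphi+\int_\Omega\big[\varphi R(y^\tau,y)+\varphi^\tau R(y,y^\tau)\big]=\int_\omega Du\,D\varphi-\int_\Omega D\ell\,Dy+\int_\Omega Dg\,D\varphi.\tag{3.7}$$

Projections are firmly nonexpansive, so (2.9) implies $\int_\omega|Du|^2\le\int_\omega Du\,(Du_d-D\varphi/\nu)$. Hence

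$$\int_\omega Du\,D\varphi\le\frac\nu4\int_\omega|Du_d|^2.$$

The penalty term in $\ell$ is a nondecreasing function of $y$. With $f=(y-y_d)_+$ we thus have

$$D\ell\,Dy\ge Df\,Dy\ge|Df|^2+Df\,Dy_d\ge-\tfrac14|Dy_d|^2.$$

Let $\eta:\mathbb R\to[0,1]$ be smooth, with $\eta=0$ for $t\le t_0$ and $\eta=1$ for $t\ge2t_0$. By (3.3) and (1.6),

$$\int_Q\eta\,Dg\,D\varphi=\int_Q\varphi\,\big[(\eta Dg)(\cdot-\tau)-\eta Dg\big]\le C\tau\|\partial_t(\eta Dg)\|_X\le C\tau^2.$$

Multiply (3.7) by $\eta$ and integrate over $(0,\infty)$. There is no boundary term at infinity, since $y,\varphi\in W(0,\infty)$. With (1.6) and (3.5) we find

$$\int_Q\eta\,\varphi R(y^\tau,y)\le\int_Q\eta'\,Dy\,D\varphi+C\tau^2\le C\tau^2.$$

Now $\partial_ty\in L^2(\Omega\times(t_0,\infty))$. Hence, along a sequence $\tau\to0$, we have $\tau^{-2}R(y^\tau,y)\to\frac12F''(y)|\partial_ty|^2$ almost everywhere in this set. Fatou's lemma proves (3.6).

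*Step IV – Boundedness while the target is still exceeded.* Define, with $\inf\emptyset=\infty$,

$$T^*=\inf\{T\ge0: y^*\le y_d\text{ a.e. in }\Omega\times(T,\infty)\}.$$

If $T^*=0$, then $y^*$ is bounded and we go to Step VI. Otherwise, fix $T<T^*$. We prove that $\{y_\varepsilon\}$ is bounded in $L^\infty(Q_T)$, and for this we may assume $T>2t_0$.

There are $T<T_1<T_2<\infty$ with $\int_{T_1}^{T_2}\|(y^*-y_d)_+\|_1\,dt>0$. Weak lower semicontinuity, (2.7), and (2.2) imply, for small $\varepsilon$,

$$\varphi_\varepsilon(t)\ge\int_{T_1}^{T_2}S(s-t)(y_\varepsilon-y_d)_+(s)\,ds\ge c_T>0\qquad\forall t\in[0,T].\tag{3.8}$$

Thus (3.4) bounds $\|z_\varepsilon(T)\|_1$. Testing the equation of $z_\varepsilon$ with $e^{\|a\|_\infty t}$ gives

$$\int_{Q_T}F'(y_\varepsilon)z_\varepsilon\le e^{\|a\|_\infty T}\|z_\varepsilon(T)\|_1\le C_T.\tag{3.9}$$

Let $w=F(y_\varepsilon)+H$. From inequality (A.1) in the Appendix, (3.2), and $F(s)\le sF'(s)$, we obtain

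$$\partial_tw+Aw\le F'(y_\varepsilon)w+aH.$$

Since $U_\varepsilon(t,s)1\le e^{\|a\|_\infty s}z_\varepsilon(t)$, comparison gives $w\le C_Tz_\varepsilon$ on $Q_T$. Combining this with (3.9), and (3.6) with (3.8), we arrive at

$$\int_{Q_T}F(y_\varepsilon)_+F'(y_\varepsilon)+\int_{2t_0}^T\!\int_\Omega F''(y_\varepsilon)|\partial_ty_\varepsilon|^2\le C_T.$$

Theorem A.1 on $(2t_0,T)$ and (2.6) provide the desired bound.

*Step V – $y^*\in L^\infty(Q)$.* By Step IV, for each $T<T^*$ the states converge to $y^*$ weakly in $W(0,T)$ and strongly in $L^2(Q_T)$. So $y^*$ solves (1.1) on $[0,T^*)$ with control $\bar u$, and $g+\bar u\chi_\omega\le H$. Likewise, $z_\varepsilon$ converges in $L^2(Q_T)$ to the solution $z$ of

$$\partial_tz+Az=F'(y^*)z,\qquad z(0)=1.$$

The constant in (3.4) does not depend on $T$. Hence $\int_{Q_{T^*}}(y^*-y_d)_+z<\infty$, and $z$ is integrable over the part of $Q_{T^*}$ where $y^*>\|y_d\|_{L^\infty(Q)}+1$.

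If $T^*=\infty$, Theorem A.2(i) shows that $y^*$ is bounded. Suppose $T^*<\infty$ and fix $t<T^*$. By (2.6),

$$S(s-t)(y_\varepsilon(t)+C_0)\le y_\varepsilon(s)+3C_0\qquad\forall s>t.$$

We pass to the weak limit, and use $y^*_+\le y^*+C_0$ and the definition of $T^*$. This gives

$$S(s-t)y^*(t)_+\le\|y_d\|_{L^\infty(Q)}+3C_0$$

for almost all $s>T^*$, and by continuity for all $s\ge T^*$. In view of (2.3), condition (ii) of Theorem A.2 holds. Thus $y^*$ is bounded on $Q_{T^*}$. After $T^*$ we have $y^*\le y_d$.

*Step VI – Conclusion.* For $0\le\psi\in Y$, the functional $y\mapsto\int_QF(y)\psi$ is convex and, by Fatou's lemma, lower semicontinuous on $L^2(Q)$. Test the identity $y_\varepsilon=S(\cdot)y_0+S*(F(y_\varepsilon)+h_\varepsilon)$ with nonnegative elements of $Y$ and let $\varepsilon\to0$. We find

$$y^*\ge S(\cdot)y_0+S*(F(y^*)+g+\bar u\chi_\omega).$$

Since $y^*$ is bounded, $(y_{\bar u}-y^*)_+\le C\,S*(y_{\bar u}-y^*)_+$ on each compact interval of existence of $y_{\bar u}$. Gronwall's lemma gives $\underline y_{\bar u}\le y_{\bar u}\le y^*$. Therefore $\bar u$ is feasible, and for every feasible $u$,

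$$J(\bar u)\le\Phi_0(y^*)+\frac\nu2\|\bar u-u_d\|_{L^2(Q_\omega)}^2\le\liminf_{\varepsilon\to0}J_\varepsilon(u_\varepsilon)\le\lim_{\varepsilon\to0}J_\varepsilon(u)=J(u).$$

Theorem 2.3 gives the characterization, inequality (3.1), and uniqueness. Boundedness of $\bar u$ follows from (2.9).

Finally, suppose that the left-hand side of (3.1) equals $J(\bar u)$. Then $u=\bar u$, and $y\ge\bar y$ by Lemma 2.2. Equality of the costs forces $(y-y_d)_+=(\bar y-y_d)_+$. So $y$ is bounded, and hence $y=\bar y$. □

## 4 The value function and two-sided tracking

### 4.1 Optimal feedback for all stabilizable initial states

Let $\mathcal D\subset L^\infty(\Omega)$ be the set of initial states that admit a feasible control, and let $\mathcal V(y_0)$ be the optimal value of (P). For small initial states, differentiability of value functions of related stabilization problems was proved in [13]. The next result needs no smallness.

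**Theorem 4.1.** *Under the assumptions of Section 1, $\mathcal D$ is open and convex. The function $\mathcal V$ is convex and of class $C^1$ on $\mathcal D$, with $\mathcal V'(y_0)=\bar\varphi(0)$. If $g$, $y_d$, and $u_d$ vanish, then for every $y_0\in\mathcal D$,*

$$\bar u(t)=\operatorname{Proj}_{K_{ad}}\Big(-\frac1\nu\mathcal V'(\bar y(t))|_\omega\Big)\quad\text{for a.a. }t>0.$$

*Proof.* Openness follows from Theorem 2.1. A convex combination of solutions in $Y$ is a supersolution for the combined data. Comparison and (2.6) then show that $\mathcal D$ is convex.

By Theorem 3.1 and (2.10),

$$\mathcal V(y_0+\xi)\ge\mathcal V(y_0)+\int_\Omega\bar\varphi(0)\xi\qquad\text{whenever }y_0,\ y_0+\xi\in\mathcal D.$$

In particular, $\mathcal V$ is convex. For small $\xi$, the control $\bar u$ remains feasible for $y_0+\xi$, and Theorem 2.1 gives the opposite inequality up to $o(\|\xi\|_\infty)$. Thus $\mathcal V$ is Fréchet differentiable. A convex function that is Fréchet differentiable on an open convex set is of class $C^1$ [20, Chapter 2].

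In the autonomous case, restrict the optimality system to $(t,\infty)$. Theorem 2.3 shows that $\bar u(t+\cdot)$ is optimal for the initial state $\bar y(t)$. Hence $\bar\varphi(t)=\mathcal V'(\bar y(t))$, and (2.9) gives the formula. □

### 4.2 Two-sided tracking

The full tracking term can be treated if the heat released by the nonlinear part of the reaction is charged in $L^1$. Recall the constant $C_0$ from (2.6).

**Theorem 4.2.** *In addition to the hypotheses of Theorem 3.1, assume that $a-F'(0)\ge a_0>0$ and $\kappa a_0>C_0+\|y_d\|_{L^\infty(Q)}$. Then the functional*

$$\frac12\|y_u-y_d\|_{L^2(Q)}^2+\kappa\|F(y_u)-F'(0)y_u\|_{L^1(Q)}+\frac\nu2\|u-u_d\|_{L^2(Q_\omega)}^2$$

*has a unique minimizer among the feasible controls. It is characterized by (2.9) and by (2.8) with $\ell=y-y_d+\kappa(F'(y)-F'(0))$.*

*Proof.* Add $\varepsilon\int_QF(y)_+^4$ to the cost, and let $\Phi_\varepsilon$, $\ell$, $\varphi$ refer to the new functional. The bounded function $p=\varphi+\kappa$ satisfies $-\partial_tp+Ap=F'(y)p+\tilde\ell$. For the state of any feasible control,

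$$\tilde\ell=y-y_d+\kappa(a-F'(0))+4\varepsilon F(y)_+^3F'(y)\ge c_1:=\kappa a_0-C_0-\|y_d\|_{L^\infty(Q)}>0.$$

By (2.7), $p(t)=\int_t^\infty U(s,t)^*\tilde\ell(s)\,ds\ge c_1/\|a\|_\infty$.

Let $\tilde y\in Y$ be a second solution of (2.5), and let $w$ be as in Lemma 2.2. Then $\tilde y-y-w$ solves the linearized equation with source $R(\tilde y,y)$ and zero initial value. Consequently,

$$\Phi_\varepsilon(\tilde y)-\Phi_\varepsilon(y)\ge\int_Q\big[\ell(\tilde y-y)+\kappa R(\tilde y,y)\big]=\int_Q\ell w+\int_QpR(\tilde y,y)\ge\int_Q\ell w.$$

So Theorem 2.3 holds for competitors in $Y$.

We now follow the proof of Theorem 3.1. Bound (3.2) holds because $\varphi_\varepsilon\ge-\kappa$. Estimates (3.3) and (3.5) are unchanged, and (3.4) holds with $p_\varepsilon,\tilde\ell_\varepsilon$ in place of $\varphi_\varepsilon,\ell_\varepsilon$. In (3.7), the product $D\ell\,Dy$ contains the additional term $\kappa[R(y^\tau,y)+R(y,y^\tau)]$. Moving it to the left gives (3.6) with $p_\varepsilon$ in place of $\varphi_\varepsilon$.

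The uniform lower bound for $p_\varepsilon$ replaces (3.8), so Step IV applies to every $T<\infty$ and $y^*=y_{\bar u}$. Moreover, $\tilde\ell_\varepsilon\ge c_1$ implies $z\in L^1(Q)$, so Theorem A.2(i) shows that $\bar u$ is feasible. Weak lower semicontinuity proves optimality, and (2.10) proves uniqueness. □

## 5 Nonexistence in high dimensions

Convexity of (P) does not depend on $n$. The following example shows that convexity alone cannot account for Theorem 3.1. Here $B_r$ is the ball in $\mathbb R^n$ with center $0$ and radius $r$. We have not tried to optimize the dimension.

**Theorem 5.1.** *Let $n\ge604$, $\Omega=\omega=B_4$, $a=1$, $F(s)=s_+^3$, and $g=y_d=u_d=0$. Let $K_{ad}$ consist of the constant functions with values in $[-1,0]$. There is $y_0\in C_c^\infty(\Omega)$ for which feasible controls exist, but (P) has no solution for any sufficiently large $\nu$.*

*Proof.* Theorems 2.1 and 2.3 remain valid with $X$ replaced by $Y$. Indeed, (2.1) holds with $n/2$ in place of $3/2$, and $Y\subset L^p(Q)$ for all $p\ge2$. Our initial states will be nonnegative, radial, and nonincreasing in $|x|$. By the maximum principle, the states remain radial and nonincreasing, and $y\ge-1$.

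*Step I – A pointwise bound.* Let $y$ be the state of a feasible control. Fix $t\ge0$ and $0<r\le1$, and set $\tau=r^2/(4n)$. Following [22], consider

$$\mu(s)=\big[e^{(\tau-s)\Delta}y(t+s)\big](0),\qquad0\le s<\tau,$$

where $e^{s\Delta}$ is the Neumann heat semigroup. Jensen's inequality gives $\mu'\ge\mu_+^3-\mu-1$, which is at least $\mu^3/2$ when $\mu\ge2$. Since $\mu$ is bounded and $\tau^{-1/2}\ge2$, we must have $\mu(0)\le\tau^{-1/2}$.

Comparison with the supersolution $|x|^2+2ns$ gives $[e^{\tau\Delta}|x|^2](0)\le r^2/2$. So the heat kernel at $0$ has mass at least $1/2$ in $B_r$. It follows that $\mu(0)+1\ge\frac12(y(r,t)+1)$, and hence

$$y(x,t)\le5\sqrt n/|x|\qquad\text{for }0<|x|\le1.\tag{5.1}$$

*Step II – A bound for optimal controls.* Apply Hardy's inequality to $\chi w$, where $\chi=\min\{1,2-|x|/2\}$. This yields

$$\frac{(n-2)^2}8\int_{B_1}\frac{w^2}{|x|^2}\le\|\nabla w\|_2^2+\frac14\|w\|_2^2\qquad\forall w\in H^1(\Omega).$$

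Put $d=\frac14|B_1|^{1/2}$. As long as $\|y(t)_+\|_2\le d$, radial monotonicity gives $y(t)\le1/4$ outside $B_1$. Since $75n\le(n-2)^2/8$, (5.1) then implies

$$\int_\Omega F'(y(t))w^2\le\|\nabla w\|_2^2+\frac12\|w\|_2^2.\tag{5.2}$$

Assume $\|y_0\|_2<d$. Testing (1.1) with $y_+$ and using a continuity argument, we find that $\|y(t)_+\|_2\le de^{-t/2}$ and (5.2) hold for all $t$. The norm of $U(t,s)$ in $L^2(\Omega)$ is thus at most $e^{-(t-s)/2}$, and $\|\varphi(t)\|_2\le de^{-t/2}$. By (2.9), any solution of (P) satisfies

$$\|\bar u\|_Y\le C/\nu,\qquad\text{with }C\text{ independent of }\nu.\tag{5.3}$$

*Step III – Choice of $y_0$.* Take a radial nonincreasing $\phi\in C_c^\infty(B_{2r})$ equal to $6\sqrt n/r$ on $B_r$. Choose $r<1$ so small that $\|\phi\|_2<d/2$. Let $\lambda^*$ be the supremum of the $\lambda\ge0$ for which $u=0$ is feasible for the initial state $\lambda\phi$. Theorem 2.1 and (5.1) give $0<\lambda^*\le1$. By comparison, $u=0$ is feasible whenever $0\le\lambda<\lambda^*$.

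Fix a small $t_0>0$. Starting from $\lambda^*\phi$, the state with control $0$ exceeds the state with control $-1$ at time $t_0$ by at least $1-e^{-t_0}$. By continuous dependence, there are $0<\lambda'<\lambda^*<\lambda<2$ such that, at time $t_0$, the state with data $(\lambda\phi,\,u=-1)$ lies below the state with data $(\lambda'\phi,\,u=0)$. Hence $-\chi_{(0,t_0)}$ is feasible for $y_0=\lambda\phi$.

*Step IV – Contradiction.* Fix $\vartheta\in(\lambda^*/\lambda,1)$, and suppose that $\bar u$ solves (P). If $\nu$ is large, (5.3) and Theorem 2.1 show that (2.5) has a solution $\tilde y\in Y$ for $h=-\vartheta\bar u/(1-\vartheta)$ and $\xi=0$. By convexity, $\vartheta\bar y+(1-\vartheta)\tilde y\in Y$ is a supersolution for the control $0$ and the initial state $\vartheta\lambda\phi$. So $u=0$ is feasible for this initial state, which contradicts $\vartheta\lambda>\lambda^*$. □

## 6 Appendix

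The results of this section concern equation (2.5) alone. We assume $n\le3$, (1.4)–(1.5), and $h\in X$ with $h\le H$ for a constant $H\ge0$.

We use the following standard form of Kato's inequality. Let the components of $w=(w_1,\dots,w_m)$ belong to $W(0,T)\cap L^\infty(Q_T)$, with $\partial_tw_i+Aw_i\in L^2(Q_T)$. If $\Psi$ is convex and $C^2$ near a compact convex set containing the range of $w$, then

$$(\partial_t+A)\Psi(w)\le\nabla\Psi(w)\cdot(\partial_t+A)w+a\big(\Psi(w)-\nabla\Psi(w)\cdot w\big)\tag{A.1}$$

in the weak sense. This follows by testing with $\phi\,\partial_i\Psi(w)$, $\phi\ge0$, and dropping the Hessian term.

**THEOREM A.1.** *Let $y$ be a bounded solution of (2.5) on $Q_T$ with $T<\infty$. Let $0<t_1<T$ and $m\ge s_0$ satisfy $y(t_1)\le m$. Then, on $\Omega\times(t_1,T)$,*

$$y\le C(m+F(m)+H)+C\Big(\int_{t_1}^T\!\!\int_\Omega F(y)_+F'(y)\Big)^{1/2}\Big(\int_{t_1}^T\!\!\int_\Omega F''(y)|\partial_ty|^2\Big)^{1/2},\tag{A.2}$$

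*where $C$ depends only on $\Omega$, $a$, and $\sigma$.*

*Proof.* Since $y\in H^1(t_1,T;L^2(\Omega))$, the function $y(x,\cdot)$ is absolutely continuous on $[t_1,T]$ for almost every $x$. Define

$$y^\sharp(x)=\max\{m,\max_{t_1\le t\le T}y(x,t)\},\quad M=\|y^\sharp\|_\infty,\quad E_s=\{y^\sharp>s\},\quad I=\int_m^MF'(s)^{3/2}|E_s|\,ds.$$

The function $y(x,\cdot)$ crosses every level in $(m,y^\sharp(x))$. Therefore

$$I=\int_\Omega\int_m^{y^\sharp(x)}F'(s)^{3/2}\,ds\,dx\le\int_{t_1}^T\!\!\int_{\{y(t)>m\}}F'(y)^{3/2}|\partial_ty|\,dx\,dt.$$

By (1.5), $(F')^3\le\sigma^{-1}FF'F''$ on $[m,\infty)$. The Cauchy–Schwarz inequality thus bounds $I$ by $\sigma^{-1/2}$ times the product of the two square roots in (A.2).

On the other hand, monotonicity of $F$ and Duhamel's formula give

$$y(t)\le m+A^{-1}(F(y^\sharp)+H).$$

For every measurable $E\subset\Omega$, (2.1) implies

$$\|A^{-1}\chi_E\|_\infty\le\int_0^\infty\min\{1,C|E|t^{-3/2}\}\,dt\le C|E|^{2/3}.$$

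Insert $F(y^\sharp)=F(m)+\int_m^MF'(s)\chi_{E_s}\,ds$ and apply Hölder's inequality:

$$M\le C(m+F(m)+H)+C\int_m^MF'(s)|E_s|^{2/3}ds\le C(m+F(m)+H)+CI^{2/3}M^{1/3}.$$

Young's inequality completes the proof. □

The second estimate needs information on the linearized equation only where the state is large.

**THEOREM A.2.** *Let $0<T^*\le\infty$, and let $y$ solve (2.5) and be bounded on $Q_T$ for each $T<T^*$. Let $z$ solve $\partial_tz+Az=F'(y)z$ with $z(0)=1$. Assume that, for some $m\ge1$,*

$$Z=\int_{Q_{T^*}\cap\{y>m\}}z\,dx\,dt<\infty.$$

*Then $y$ is bounded above on $Q_{T^*}$ in each of the following cases:*

*(i) $T^*=\infty$ and $y\in L^2(Q)$;*

*(ii) $T^*<\infty$ and $\|S(\frac{T^*-t}2)y(t)_+\|_\infty\le C_1$ for some constant $C_1$ and all $t<T^*$ close to $T^*$.*

*Proof.* Set $q=2/\sigma>2$ and $\theta=1-1/q=1-\sigma/2$.

*Step I – A subsolution of the linear heat equation.* By (1.5), $(F/F')'\le1-\sigma$ on $[s_0,\infty)$. Hence $F(s)\le((1-\sigma)s+C)F'(s)$ there. It follows that for every $K>0$ there is $C_K$ with

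$$F(s)-F(r)\le(\theta F'(s)+C_K)(s-r)\qquad\text{for }0\le r\le K,\ s\ge r.\tag{A.3}$$

Indeed, for large $s$ we have $F(s)\le\theta(s-K)F'(s)$. On the remaining bounded range $F$ is Lipschitz.

We call $\psi$ a *barrier* on a time interval if it has the regularity required for (A.1), $0\le\psi\le K$, and $\partial_t\psi+A\psi\ge F(\psi)+h$. For a barrier put

$$\zeta_\psi=(y-\psi)_+^q\,z^{1-q}.$$

The function $(v,z)\mapsto v_+^qz^{1-q}$ is convex, $C^2$, and homogeneous of degree one on $\mathbb R\times(0,\infty)$. So (A.1) and (A.3) give

$$(\partial_t+A)\zeta_\psi\le\big[(q\theta+1-q)F'(y)+qC_K\big]\zeta_\psi=qC_K\zeta_\psi.$$

Consequently,

$$\zeta_\psi(t)\le e^{qC_K(t-s)}S(t-s)\zeta_\psi(s)\qquad\text{for }s\le t.\tag{A.4}$$

*Step II – Smallness of $\zeta_\psi$ bounds $y$.* Given $k\ge m$, let $K=k+2$ and $b=F(K)+H$. Choose $\rho_k\in(0,1]$ with $b\rho_k\le1$ and $qC_K\rho_k\le1$. For $0\le t_1<T^*$ put $\psi(t)=k+b(t-t_1)$. Then $\psi+c$ is a barrier on $[t_1,t_1+\rho_k]\cap[0,T^*)$ for every $c\in[0,1]$.

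We claim that there is $c_0>0$, independent of $t_1$, such that for each $[s,s+\rho]$ contained in this interval,

$$\|\zeta_\psi(s)\|_\infty\le c_0\rho^{5(q-1)/2}\quad\Longrightarrow\quad y(s+\rho)\le\psi(s+\rho)+1.\tag{A.5}$$

We use a De Giorgi iteration. For $j\ge0$ set

$$\psi_j=\psi+1-2^{-j},\qquad\tau_j=s+\rho(1-2^{-j}),\qquad M_j=\|\zeta_{\psi_j}(\tau_j)\|_\infty.$$

By (A.4), $\zeta_{\psi_{j+1}}\le\zeta_{\psi_j}\le eM_j$ on $[\tau_j,\tau_{j+1}]$. Where $y>\psi_{j+1}$, we have $y>m$ and $y-\psi_j>2^{-j-1}$. At such points, therefore,

$$1\le(e\,2^{(j+1)q}M_j)^{1/(q-1)}z.$$

Integrating, we find a time $t$ in the first half of $[\tau_j,\tau_{j+1}]$ with

$$|\{y(t)>\psi_{j+1}(t)\}|\le2^{j+2}\rho^{-1}Z\,(e\,2^{(j+1)q}M_j)^{1/(q-1)}.$$

Apply (A.4) from $t$ to $\tau_{j+1}$, together with the $L^1$–$L^\infty$ bound in (2.1). This yields

$$M_{j+1}\le C\rho^{-5/2}\Lambda^jM_j^{1+1/(q-1)},$$

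where $\Lambda>1$ depends only on $q$. By [16, Lemma II.5.6], $M_j\to0$ provided that

$$M_0\le(C\rho^{-5/2})^{-(q-1)}\Lambda^{-(q-1)^2}.$$

Since $z$ is bounded on $Q_{s+\rho}$ and $y$ is continuous with values in $L^2(\Omega)$, (A.5) follows.

*Step III – Case (i).* Choose $b_0\in(F'(0),\lambda_1)$ and $\delta\in(0,1]$ such that $F(s)\le b_0s$ on $[0,\delta]$. Let $e_1>0$ be the first eigenfunction of $A$, with $\|e_1\|_\infty=1$. By (2.2), it is bounded away from zero. Let $w$ solve

$$\partial_tw+Aw=b_0w+|h|,\qquad w(T_1)=0.$$

Since $h\in L^8(0,\infty;L^2(\Omega))$, (2.4) gives $0\le w\le\delta/2$ for large $T_1$. Then $\psi_*=\frac\delta2e_1+w$ is a barrier on $[T_1,\infty)$ with $K=1$. Moreover, $|\{y(s)>\psi_*(s)\}|\le C\|y(s)\|_2^2$.

Use (A.4) from $t$ to $s\in(t,t+1)$, and then from $s$ to $t+2$ with the $L^1$–$L^\infty$ bound. After integration in $s$, we obtain

$$\|\zeta_{\psi_*}(t+2)\|_\infty\le C\|\zeta_{\psi_*}(t)\|_\infty\int_t^{t+1}\|y(s)\|_2^2\,ds.$$

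The integral tends to zero, so $\|\zeta_{\psi_*}(t)\|_\infty\to0$.

Take $k=m$ in Step II. Then $\zeta_\psi(t_1)\le\zeta_{\psi_*}(t_1)$, because $\psi_*\le1\le k$. Hence (A.5) applies with $s=t_1$ and $\rho=\rho_k$ for all large $t_1$. It gives $y(t)\le k+2$ for all large $t$.

*Step IV – Case (ii).* Choose $k\ge m$ with $eC_1/k<2^{-5(q-1)/2}$. Then choose $t_1\ge T^*-\rho_k$ so that the bound in (ii) holds on $[t_1,T^*)$, and put $t_{i+1}=(t_i+T^*)/2$. Since $\zeta_\psi$ vanishes where $y\le k$,

$$\zeta_\psi(t_i)\le k^{-1}\|\zeta_\psi(t_i)\|_\infty\,y(t_i)_+.$$

By (A.4) and (ii),

$$\|\zeta_\psi(t_{i+1})\|_\infty\le\frac{eC_1}k\|\zeta_\psi(t_i)\|_\infty.$$

These norms therefore decay faster than $(t_{i+1}-t_i)^{5(q-1)/2}$. For large $i$, (A.5) gives $\zeta_{\psi+1}(t_{i+1})=0$. By (A.4), $\zeta_{\psi+1}$ then vanishes on $[t_{i+1},T^*)$, and so $y\le k+2$ there. □
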